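# COVERAGE OF NESTED MODEL CONFIDENCE SETS WITHOUT SELECTION CONSISTENCY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the bootstrap nested model confidence set of Li and Jiang (2024) when the selector is inconsistent. We derive a finite-sample coverage bound in which overfitting is measured by the overlap between repeated fits, rather than by its probability. For sparse Gaussian linear models, under design and signal-strength conditions that allow correlation and $p\gg n$, the bound gives asymptotically at least nominal coverage for the size-capped lasso tuned by an information criterion. This includes cases in which the true model is selected with vanishing probability. For orthogonal Gaussian models with known variance, and a penalty equal to a fixed multiple, greater than one half, of the universal threshold, we find the sharp signal strength for uniform coverage, apart from boundary cases. When the multiple is at most one, this strength is strictly below that needed for consistent selection by any method.

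*Key words and phrases:* Bootstrap, coverage probability, lasso, nested MCS, phase transition, selection inconsistency.

## 1. Introduction

Reasonable selection methods often choose different models from the same data. This has motivated the development of model confidence sets (MCSs); see Hansen, Lunde and Nason (2011), Ferrari and Yang (2015), Li et al. (2019), and Liu, Li and Jiang (2021). For shrinkage methods, Li and Jiang (2024) proposed the nested MCS (NMCS). It moves backward and forward from the selected model $\hat M$ along the solution path, by numbers of steps that are calibrated by a parametric bootstrap.

Theorem 1 of Li and Jiang (2024) states that, under their assumptions A1–A3 and as the number of bootstrap samples increases, the NMCS covers the optimal model $M_{\rm opt}$ with probability at least

$$
\frac{1-\alpha-\mathrm P(\hat M\ne M_{\rm opt})-c\,\mathrm E\{|\hat\psi_{\rm opt}-\psi_{\rm opt}|1_{(\hat M=M_{\rm opt})}\}-o(1)}{\mathrm P(\hat M=M_{\rm opt})}. \tag{1.1}
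$$

Here, $\psi_{\rm opt}$ is the parameter of $M_{\rm opt}$, and $c$ is a Lipschitz constant. This bound approaches $1-\alpha$ only if $\hat M$ is consistent, in which case $\{\hat M\}$ already has coverage tending to one. Leeb, Pötscher and Kivaranovic (2019) made the same point about the model confidence bounds of Li et al. (2019). They also showed that the minimal coverage of those bounds tends to zero under consistent selection, and left open the cases of conservative selectors and growing dimension.

Other constructions avoid selection consistency by testing candidate models (Ferrari and Yang (2015); Lewis and Battey (2023)), by repro samples (Wang, Xie and Zhang (2022)), or by universal inference (Tse (2026)). Their guarantees do not apply to a bootstrap from the selected model. To our knowledge, nominal coverage of the NMCS has not been established for an inconsistent selector.

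The purpose of this work is to establish it, without changing the algorithm. We obtain three results.

1. We give a finite-sample bound for an arbitrary selector in a parametric family. It can approach $1-\alpha$ when $\mathrm P(\hat M=M_{\rm opt})\to0$, where (1.1) is negative.
2. We show that it does so for the size-capped lasso tuned by the AIC or BIC, in sparse Gaussian regression with unknown variance. The covariates may be correlated, subject to design and signal-strength conditions. Li and Jiang (2024) verified their Lipschitz assumption for orthogonal covariates and a fixed number of signals.
3. For orthogonal Gaussian models with known variance, and a range of deterministic penalties, we locate the boundary between uniformly valid coverage and vanishing minimal coverage. The valid region includes classes with no signal-strength condition, and classes on which no selector is consistent.

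In Section 2, we describe the NMCS, and in Section 3, we state the results. Section 4 concludes the paper. All proofs are given in the Supplementary Material that follows it.

## 2. Methods

The covariates are fixed, and a model is a subset of $\{1,\dots,p\}$. The data $y$ have distribution $\mathrm P_{\theta_0}$ in a dominated family $\{\mathrm P_\theta\}$. Let $S=M_{\rm opt}$ be the smallest correct model, and let $q=|S|$.

A selection procedure returns an entering order (EO) $e_1,\dots,e_p$ and a model $\hat M=\{e_1,\dots,e_k\}$. For an integer $l$, let $\hat M_l=\{e_i:1\le i\le \min(k+l,p)\}$. Define the lower and upper depths of a model $M$ by

$$
A(y,M)=\min\{a\ge0:\hat M_{-a}\subseteq M\},\qquad U(y,M)=\min\{u\ge0:M\subseteq\hat M_u\}.
$$

Let $\hat\theta$ be the fitted parameter under $\hat M$. In this notation, the algorithm of Li and Jiang (2024), at level $\alpha\in(0,1)$, is as follows.

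**Algorithm 1.**

1. Given $y$, draw $y^*_{[1]},\dots,y^*_{[B]}$ independently from $\mathrm P_{\hat\theta}$.
2. Repeat the whole selection procedure to obtain $A^*_{[b]}=A(y^*_{[b]},\hat M)$ and $U^*_{[b]}=U(y^*_{[b]},\hat M)$.
3. Choose nonnegative integers $(\hat a,\hat u)$ with the smallest sum such that $A^*_{[b]}\le\hat a$ and $U^*_{[b]}\le\hat u$ hold together for at least $(1-\alpha)B$ values of $b$.
4. Report $\mathrm{NMCS}=\{M:\hat M_{-\hat a}\subseteq M\subseteq\hat M_{\hat u}\}$.

Their $(w^*,j^*)$ is $(\hat a+\hat u,\hat u)$. Ties in step 3 may be broken in any way.

Write $A=A(y,S)$ and $U=U(y,S)$, so that the NMCS covers $S$ if and only if $A\le\hat a$ and $U\le\hat u$. The symbols $y^*,\hat M^*,k^*,A^*$, and $U^*$ refer to a generic bootstrap sample. Unconditional probabilities include the bootstrap randomness. Finally, put

$$
\alpha_B=\frac{\lfloor\alpha B\rfloor+1}{B+1}\le\alpha+\frac1{B+1}.
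$$

## 3. Theoretical Properties

### 3.1. Coverage probability of the NMCS

Let $F_\theta(a)=\mathrm P_\theta\{A(y,S)\le a\}$ and $L_\theta=d\mathrm P_\theta/d\mathrm P_{\theta_0}$. The overlap of two parameters is

$$
\Omega(\theta,\theta')=\int L_\theta L_{\theta'}\,d\mathrm P_{\theta_0}.
$$

For normal distributions with identity covariance, whose means differ from the true mean by $u$ and $u'$, it equals $\exp(u^Tu')$.

Choose any set $G$ of data values on which $S\subseteq\hat M$. Choose also any measurable surrogate $\tilde\theta(y)$ for $\hat\theta$ such that $L_{\tilde\theta(y)}$ exists and belongs to $L^2(\mathrm P_{\theta_0})$ for $y\in G$. Both choices may depend on $\theta_0$, because they are used only in the analysis. Let $y'$ be an independent copy of $y$, and define

$$
\begin{aligned}
\delta_1&=\mathrm P(y\notin G),\\
\delta_2&=\mathrm E\{1_G(y)\max_a|F_{\hat\theta}(a)-F_{\tilde\theta}(a)|\},\\
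\delta_3&=\mathrm P(y\in G,\text{ and the first variable outside $S$ in the EO of $y^*$ is in }\hat M\cap\hat M^*),\\
\delta_4&=\mathrm E\big[1_G(y)1_G(y')\,|\Omega\{\tilde\theta(y),\tilde\theta(y')\}-1|\big].
\end{aligned}
$$

**Theorem 1.** *For every selection procedure, every sample size, every $p$ and $B$, and all such $G$ and $\tilde\theta$,*

$$
\mathrm P(S\in\mathrm{NMCS})\ge1-\alpha_B-\delta_1-2\left(\delta_2+\delta_3+\tfrac12\sqrt{\delta_4}\right)^{1/2}. \tag{3.1}
$$

To compare this with (1.1), take $G=\{\hat M=S\}$ and $\tilde\theta=\theta_0$. Then $\delta_3=\delta_4=0$, and assumption A2 of Li and Jiang (2024) gives $\delta_2\le c\,\mathrm E\{|\hat\psi_{\rm opt}-\psi_{\rm opt}|1_{(\hat M=S)}\}$. Their limiting conclusion therefore follows, without their positivity assumption A3. For this choice of $G$, we do not claim that (3.1) is numerically larger than (1.1).

The improvement comes from allowing $G$ to contain overfitted models. We then take $\tilde\theta$ to be the true parameter plus the spurious part of the fit. The term $\delta_3$ measures whether the bootstrap repeats a false positive. The term $\delta_4$ measures whether the spurious parts of two independent fits are aligned. Both can vanish even though false positives occur with probability tending to one. Our use of $\Omega$ adapts the second-moment method of sparse signal detection (Ingster (1997); see also Donoho and Jin (2004)).

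Some control of overfitting is necessary. Suppose that $p=1$ and $S=\emptyset$. Whenever $\hat M=\{1\}$, every $A^*_{[b]}$ is zero. The coverage is therefore exactly $\mathrm P(\hat M=S)$, whatever $\alpha$ is, although $S\subseteq\hat M$ always holds.

### 3.2. The lasso tuned by an information criterion

Let $y=X\beta+\sigma\xi$, where $\xi\sim N(0,I_n)$ and $\sigma$ is unknown. The columns of $X$ have unit length and are in general position. The lasso solution

$$
\hat\beta_\lambda=\operatorname*{argmin}_{t}\ \tfrac12\|y-Xt\|_2^2+\lambda\|t\|_1
$$

is then unique, continuous, and piecewise linear in $\lambda>0$ (Efron et al. (2004); Tibshirani (2013)). Denote its support by $M_\lambda$ and its residual sum of squares by $\mathrm{RSS}(\lambda)$.

We stop the path when the model size first exceeds an integer $m=m_n$, that is, at

$$
\lambda_{\min}=\inf\{\lambda>0:|M_{\lambda'}|\le m\text{ for all }\lambda'\ge\lambda\}.
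$$

Let $\hat\lambda$ be the smallest minimizer over $[\lambda_{\min},\infty)$ of

$$
\mathrm{IC}(\lambda)=n\log\mathrm{RSS}(\lambda)+c_n|M_\lambda|,\qquad c_n\ge0.
$$

The AIC has $c_n=2$, and the BIC has $c_n=\log n$. If $\lambda_{\min}=0$, we use the zero fit.

The EO lists $\hat M=M_{\hat\lambda}$ first, by either first or most recent entry to the path, and then the other variables in any order. The bootstrap sample is $y^*=X\hat\beta_{\hat\lambda}+\hat\sigma\xi^*$, where $\hat\sigma^2=\mathrm{RSS}(\hat\lambda)/n$ and $\xi^*$ is an independent copy of $\xi$.

Write $C=X^TX$. For matrices, $\|\cdot\|_\infty$ denotes the largest absolute row sum. We assume that the following hold for constants $K\ge1$ and $\eta\in(0,1]$, and integers $d=d_n\le p$.

**D1.** For every $J$ with $|J|\le d$, the matrix $C_{JJ}$ is invertible, $\|C_{JJ}^{-1}\|_\infty\le K$, and $\|X^TX_J\|_\infty\le K$.

**D2.** $\rho_j:=\|C_{SS}^{-1}C_{Sj}\|_1\le1-\eta$, for all $j\notin S$.

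**D3.** $q\ge1$ and $q(\log p+c_n)\le m\le d^{\epsilon}$, where $\epsilon=\eta^2/(144K^4)$.

**D4.** $\min_{j\in S}|\beta_j|\ge30K^{3/2}\sigma(\log p+c_n)^{1/2}$.

Assumption D2 is the incoherence condition of Wainwright (2009). For columns of length $\sqrt n$, D4 requires coefficients of order $\sigma\{(\log p+c_n)/n\}^{1/2}$. We have not optimized the constants.

**Proposition 1 (Examples).** *Let $n,p\to\infty$.*

*(a) Suppose that, before normalization, the rows of $X$ are independent $N(0,\Sigma)$, where $\Sigma_{jl}=\varrho^{|j-l|}$ and $|\varrho|<1$ is fixed. If $q\le d$ and $d^2\log p=o(n)$, then D1 and D2 hold with probability tending to one, with $K$ and $\eta$ depending only on $\varrho$.*

*(b) If $X^TX=I_p$, $c_n=2$, and D3 and D4 hold with $K=\eta=1$ and $d=p$, then $\mathrm P(\hat M=S)\to0$.*

Taking $d=\lfloor n^{1/3}\rfloor$ in part (a) allows $q$, $m$, and $\log p$ to grow as small powers of $n$. Part (b) is an instance of the inconsistency of prediction-based tuning studied by Leng, Lin and Wahba (2006).

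**Theorem 2.** *Under D1–D4, as $n,p\to\infty$, we can choose $G$ and $\tilde\theta$ so that $\delta_1,\dots,\delta_4\to0$. Consequently,*

$$
\mathrm P(S\in\mathrm{NMCS})\ge1-\alpha_B-o(1),
$$

*uniformly in $B$ and in all $(X,\beta,\sigma)$ satisfying the assumptions.*

### 3.3. A sharp boundary for uniform coverage

We next allow the selector to miss true variables, and allow $S$ to be absent from the entire solution path. Let $X^TX=I_p$ and $y\sim N(X\beta,I_n)$, with the variance known. Put $T=(2\log p)^{1/2}$. The selector is the lasso with $\lambda=\ell T$, for a fixed $\ell>1/2$. The EO is that of the full path, and $y^*=X\hat\beta_\lambda+\xi^*$.

For fixed $\vartheta\in(0,1)$ and $x\ge0$, define

$$
\Theta_p(\vartheta,x)=\{\beta:|S|\le p^\vartheta,\ |\beta_j|\ge xT\text{ for all }j\in S\},\qquad
\mathrm{CP}_p(\vartheta,x)=\inf_{\beta\in\Theta_p(\vartheta,x)}\mathrm P(S\in\mathrm{NMCS}).
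$$

For $\ell<1$, let $g=\max\{(1-\ell^2)/2,\ 1-2\ell^2\}$, which lies in $(0,1/2)$.

**Theorem 3.** *In this setting, let $p\to\infty$, with $B$ bounded by a fixed power of $p$.*

*(i) If $\ell<1$ and $\vartheta<g$, then $\mathrm{CP}_p(\vartheta,0)\ge1-\alpha_B-o(1)$.*

*(ii) If $\ell\ge1$, or if $\ell<1$ and $\vartheta>g$, define*

$$
x_*=\begin{cases}\ell,&\ell\ge1,\\[2pt]
1+\min\left\{\sqrt{\vartheta-g},\ \dfrac{2\ell-1}{1+\sqrt2}\right\},&\ell<1.\end{cases}
$$

*Then $\mathrm{CP}_p(\vartheta,x)\ge1-\alpha_B-o(1)$ if $x>x_*$, and $\mathrm{CP}_p(\vartheta,x)\to0$ if $x<x_*$.*

Part (i) places no restriction on the sizes of the nonzero coefficients. Part (ii) should be compared with the known exact recovery boundary $x=1+\sqrt\vartheta$ (Genovese et al. (2012); Ji and Jin (2012)), below which no selector is uniformly consistent. For $\ell\le1$, we have $x_*<1+\sqrt\vartheta$. For example, at the universal threshold $\ell=1$, any $x>1$ gives uniform coverage, for every $\vartheta<1$. Thus, the NMCS is valid on classes where (1.1) cannot uniformly approach the nominal level for any selector.

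## 4. Conclusion

The NMCS does not need a consistent selector. Theorem 1 gives a general bound that tolerates overfitting, Theorem 2 verifies it for the lasso with data-driven tuning, and Theorem 3 identifies the limits of uniform coverage in the orthogonal case.

These results concern coverage, and we make no optimality claim about width. The proof of Theorem 3 shows that a small fitted coefficient makes the bootstrap upper depth of order $p$, so the upper model can be large. Theorems 2 and 3 resample from the lasso fit, and do not cover a least-squares refit. Theorem 1 also applies to parametric bootstraps in generalized linear and additive models, but we have not evaluated its remainder terms there.

## Supplementary Material

We abbreviate "with probability tending to one" as w.h.p. We use the normal tail bound $2\bar\Phi(t)\le e^{-t^2/2}$, for $t\ge0$, and the fact that $p\bar\Phi(T)\to0$, where $T=(2\log p)^{1/2}$.

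### S1. Proof of Theorem 1

Let $r=\lceil(1-\alpha)B\rceil$ and $H(a)=\mathrm P(A^*\le a\mid y)$. Let $W\sim\mathrm{Beta}(r,B+1-r)$ be independent of $y$, so that $\mathrm E(1-W)=\alpha_B$. The following treatment of finite $B$ is classical; compare Hall (1986).

**Lemma 1.** *We have*

*(i) $\mathrm P(A>\hat a\mid y)\le\mathrm P\{W\le H(A-1)\mid y\}$;*

*(ii) $\mathrm P(U>\hat u)\le\mathrm P(U^*<U)/(1-\alpha)$;*

*(iii) $\hat a\le\max_bA^*_{[b]}$ and $\hat u\le\max_bU^*_{[b]}$.*

*Proof.* If $A>\hat a$, at least $r$ of the $A^*_{[b]}$ are at most $A-1$. Part (i) follows from $\mathrm P\{\mathrm{Bin}(B,h)\ge r\}=\mathrm P(W\le h)$. Similarly, $U>\hat u$ forces at least $r$ of the $U^*_{[b]}$ to be less than $U$, and Markov's inequality gives (ii). Part (iii) follows from the minimality of $\hat a+\hat u$. ∎

**Lemma 2.** *For every fixed measurable set $\mathcal A$,*

$$
\mathrm E\{1_G(y)|\mathrm P_{\tilde\theta}(\mathcal A)-\mathrm P_{\theta_0}(\mathcal A)|\}\le\tfrac12\sqrt{\delta_4}.
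$$

*Proof.* Work in $L^2(\mathrm P_{\theta_0})$. Put $h_y=1_G(y)(L_{\tilde\theta(y)}-1)$ and $f=1_{\mathcal A}-1/2$, so that $\|f\|=1/2$. The left side equals $\mathrm E|\langle h_y,f\rangle|$. By restricting $G$ and using monotone convergence, we may assume that $\|h_y\|$ is bounded. Let $s_y$ be the sign of $\langle h_y,f\rangle$. Then

$$
\mathrm E|\langle h_y,f\rangle|=\langle\mathrm E(s_yh_y),f\rangle\le\tfrac12\|\mathrm E(s_yh_y)\|,
\qquad
\|\mathrm E(s_yh_y)\|^2=\mathrm E(s_ys_{y'}\langle h_y,h_{y'}\rangle)\le\delta_4.
$$

The last step uses $\langle h_y,h_{y'}\rangle=1_G(y)1_G(y')[\Omega\{\tilde\theta(y),\tilde\theta(y')\}-1]$. ∎

*Proof of Theorem 1.* Put $F=F_{\theta_0}$ and $\delta=\delta_2+\delta_3+\sqrt{\delta_4}/2$. Suppose that $a\ge0$ and that $\hat M^*_{-a}$ is contained in $\hat M$, but not in $S$. Then the first variable outside $S$ in the bootstrap EO belongs to $\hat M\cap\hat M^*$. Hence, $\mathrm E[1_G\{H(a)-F_{\hat\theta}(a)\}_+]\le\delta_3$. With Lemma 2, this gives

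$$
\mathrm E[1_G\{H(a)-F(a)\}_+]\le\delta\quad\text{for every fixed }a\ge-1, \tag{S.1}
$$

where $H(-1)=F(-1)=0$.

Fix $0<t\le w<1$, and let $a_0\ge-1$ be the largest integer with $F(a_0)\le w-t$. If $H(A-1)\ge w$, then either $A>a_0+1$ or $H(a_0)\ge w\ge F(a_0)+t$. The first event has probability $1-F(a_0+1)<1-w+t$. By (S.1), the intersection of the second with $G$ has probability at most $\delta/t$. Therefore,

$$
\mathrm P\{y\in G,\ H(A-1)\ge w\}\le1-w+t+\delta/t.
$$

This inequality also holds, trivially, if $w<t$. Integrating over the distribution of $W$ and using Lemma 1(i), we obtain $\mathrm P(y\in G,A>\hat a)\le\alpha_B+t+\delta/t$. On $G$, we have $U=0$. Adding $\delta_1$ and taking the infimum over $t$ proves (3.1). ∎

### S2. Proofs of Theorem 2 and Proposition 1

The selected model and its internal order are scale invariant, and the fit and $\hat\sigma$ are scale equivariant. We may thus take $\sigma=1$. All statements are for sufficiently large $n$, along an arbitrary sequence satisfying D1–D4, which gives the claimed uniformity. Put

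$$
\Delta=\frac{\log m}{T},\qquad T_+=T+\Delta,\qquad\lambda_1=4\{K(\log p+c_n)\}^{1/2},\qquad v_0=2K\lambda_1.
$$

Assumption D1 implies $d\le n$. By D3, we have $m\to\infty$, $m\le\min(n,p)^\epsilon$, and

$$
T^2\le2m,\qquad\Delta\le\epsilon T/2,\qquad\Delta^2\le(\epsilon/2)\log m,\qquad24K^2\Delta\le\eta T/12. \tag{S.2}
$$

In particular, $T_+<2T<\lambda_1$.

Let $\Pi$ be the projection onto the orthogonal complement of the columns of $X_S$. Let $\tilde X=\Pi X_{S^c}$, $s=\operatorname{sign}(\beta_S)$, and $\mathcal V=\{v\in\mathbb R^S:\min_js_jv_j\ge v_0\}$. Let $\mathcal Z$ be the set of $z$ in the range of $\Pi$ that satisfy the following conditions, where $\zeta_j=X_j^Tz$:

- (Z1) $|\zeta_j|\le(1-\rho_j)T_+$, for all $j\notin S$.
- (Z2) The set $I=\{j\notin S:\rho_j\le T^{-2},\ \zeta_j>T-3\Delta\}$ has more than $6K^2m$ elements.
- (Z3) $n/2\le\|z\|_2^2\le2n$.

**Lemma 3.** $\mathrm P(\Pi\xi\in\mathcal Z)\to1$.

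*Proof.* Condition (Z3) holds w.h.p., because $q=o(n)$. Each $\zeta_j$ is centered normal with variance at most one.

By D1, $\sum_{j\in J}\rho_j\le K^2q$ for $J\subseteq S^c$ with $|J|\le d$. Because $K^2qT^2\le2K^2m<d$, at most $2K^2m$ indices have $\rho_j>T^{-2}$. The probability that one of them violates (Z1) is at most $2K^2mp^{-\eta^2}\to0$. For the remaining indices, $(1-\rho_j)T_+\ge T+\Delta-2/T\ge T$. Thus, (Z1) holds w.h.p.

For these remaining indices,

$$
|\operatorname{cov}(\zeta_j,\zeta_l)-C_{jl}|=|C_{jS}C_{SS}^{-1}C_{Sl}|\le\rho_j\rho_l\le T^{-4}.
$$

Mills' ratio and (S.2) give, for some $c>0$,

$$
\mathrm E|I|\ge cT^{-1}m^3e^{-9\Delta^2/2}\ge m^2.
$$

For each $j$, D1 allows at most $KT^3=O(m^{3/2})$ indices $l$ with $|C_{jl}|>T^{-3}$. All other pairs have correlation $O(T^{-3})$. The derivative of a bivariate normal upper-orthant probability with respect to the correlation is the bivariate density at the corner (Plackett (1954)). The standardized thresholds are of order $T$, so for these pairs that density is $O(T^2)\mathrm P(j\in I)\mathrm P(l\in I)$. The covariance of the two indicators is therefore $O(T^{-1})\mathrm P(j\in I)\mathrm P(l\in I)$. It follows that

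$$
\operatorname{var}|I|\le O(m^{3/2})\mathrm E|I|+o\{(\mathrm E|I|)^2\}=o\{(\mathrm E|I|)^2\}.
$$

Chebyshev's inequality gives (Z2). ∎

**Lemma 4.** *Let $y=X_Sv+z$, with $v\in\mathcal V$ and $z\in\mathcal Z$. Let $\hat\gamma$ be the part of $\hat\beta_{\hat\lambda}$ outside $S$. Then:*

*(i) $S\subseteq\hat M$, and $A(y,S)$ does not depend on $v$.*

*(ii) $\hat\gamma$ has at most $m$ nonzero entries, $\|\hat\gamma\|_\infty\le6K\Delta$, and its support lies in $\mathcal E(z)=\{j\notin S:|X_j^Tz|\ge\eta T/2\}$.*

*(iii) $X\hat\beta_{\hat\lambda}=X_S\hat v+\tilde X\hat\gamma$, with $\|\hat v-v\|_\infty\le v_0/2$, and $1/2\le\hat\sigma\le2$.*

*Proof.* Write $\chi(\lambda)=X^T(y-X\hat\beta_\lambda)$. The Karush–Kuhn–Tucker (KKT) conditions say that $\chi(\lambda)/\lambda$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta_\lambda$.

*Step 1: large penalties.* We use the witness argument of Wainwright (2009). The lasso restricted to $S$ has residual $z+\lambda X_SC_{SS}^{-1}t$, for some $t$ with $\|t\|_\infty\le1$. By (Z1), it satisfies the full KKT conditions when $\lambda\ge T_+$. Hence, $M_\lambda\subseteq S$ for these $\lambda$, and $\lambda_{\min}\le T_+$. For $T_+\le\lambda\le\lambda_1$, we have

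$$
\hat\beta_{\lambda,S}=v-\lambda C_{SS}^{-1}s,\qquad\mathrm{RSS}(\lambda)=\|z\|_2^2+\lambda^2\kappa,\qquad\kappa=s^TC_{SS}^{-1}s\in[q/K,Kq]. \tag{S.3}
$$

*Step 2: smaller penalties.* On a linear piece with active set $J$ and signs $s_J$, the derivative of $\hat\beta_{\lambda,J}$ is $-C_{JJ}^{-1}s_J$. Above $\lambda_{\min}$, we have $|J|\le m$. Thus, for positive $\lambda\in[\lambda_{\min},T_+]$,

$$
\|\hat\beta_\lambda-\hat\beta_{T_+}\|_\infty\le K(T_+-\lambda),\qquad\|\chi(\lambda)-\chi(T_+)\|_\infty\le K^2(T_+-\lambda). \tag{S.4}
$$

Together with (S.3), this shows that

$$
\|\hat\beta_{\lambda,S}-v\|_\infty<v_0\quad\text{for all positive }\lambda\in[\lambda_{\min},\lambda_1]. \tag{S.5}
$$

All variables in $S$ are therefore active, with signs $s$, throughout this interval.

*Step 3: the stopping point.* Suppose that $\lambda_{\min}\le\lambda_0:=T-5\Delta$, and put $h=\hat\beta_{\lambda_0}-\hat\beta_{T_+}$. This vector is supported on $M_{\lambda_0}$, so $\|h\|_1\le6Km\Delta$. For $j\in I$, we have $\chi_j(T_+)\ge\zeta_j-2/T\ge T-4\Delta$, whereas $\chi_j(\lambda_0)\le T-5\Delta$. Hence, $(Ch)_j\ge\Delta$. Summing over a subset $I'\subseteq I$ of size $\lfloor6K^2m\rfloor+1\le d$, and using D1, gives

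$$
|I'|\Delta\le K\|h\|_1\le6K^2m\Delta,
$$

which is a contradiction. Thus, $\lambda_{\min}>T-5\Delta$.

Now, (S.4) gives $\|\hat\gamma\|_\infty\le6K\Delta$. If $j\notin S$ is active at some $\lambda\ge\lambda_{\min}$, then

$$
T-5\Delta\le|\chi_j(\lambda)|\le|\zeta_j|+(1-\eta)T_++6K^2\Delta.
$$

Therefore, $|\zeta_j|\ge\eta T-12K^2\Delta\ge\eta T/2$. This proves (ii).

*Step 4: the selected penalty.* The RSS is nondecreasing in $\lambda$. By (S.3), (Z3), and $q(\log p+c_n)=o(n)$, every $\lambda\ge\lambda_1$ satisfies

$$
\mathrm{IC}(\lambda)-\mathrm{IC}(2T)\ge n\log\left\{1+\frac{8q(\log p+c_n)}{3n}\right\}-c_nq>0.
$$

Hence, $\hat\lambda<\lambda_1$. By Steps 1 and 2, $S\subseteq\hat M$, and $S$ comes first in the EO. Thus, $A(y,S)=|\hat M\setminus S|$.

Replace $v$ by another $v'\in\mathcal V$. By (S.5), adding $v'-v$ to $\hat\beta_{\lambda,S}$ preserves the signs and the residual for $\lambda\in[\lambda_{\min},\lambda_1]$. By the KKT conditions, this gives the solution for the new response. Its stopping point is therefore no larger than $\lambda_{\min}$, and by symmetry the two stopping points are equal. The supports and the criterion agree on $[\lambda_{\min},\lambda_1]$, which proves (i).

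Finally, the KKT conditions on $S$ give $v-\hat v=\hat\lambda C_{SS}^{-1}s$, so that $\|\hat v-v\|_\infty\le v_0/2$. Moreover, $\mathrm{RSS}(\hat\lambda)=\hat\lambda^2\kappa+\|z-\tilde X\hat\gamma\|_2^2$. Both $\hat\lambda^2\kappa$ and $\|\tilde X\hat\gamma\|_2^2\le36K^3m\Delta^2$ are $o(n)$. With (Z3), this proves (iii). ∎

*Proof of Theorem 2.* Put $e(\xi)=C_{SS}^{-1}X_S^T\xi$, whose coordinates have variances at most $K$. Then $y=X_S\{\beta_S+e(\xi)\}+\Pi\xi$. Take

$$
G=\{\Pi\xi\in\mathcal Z,\ \|e(\xi)\|_\infty\le\sqrt KT\}.
$$

Assumption D4 implies that

$$
\min_{j\in S}|\beta_j|\ge3v_0+3\sqrt KT. \tag{S.6}
$$

Hence, Lemma 4 applies on $G$. Lemma 3 and a union bound give $\delta_1\to0$. On $G$, put $u=\tilde X\hat\gamma/\hat\sigma$, and let $\mathrm P_{\tilde\theta}=N(X\beta+u,I_n)$.

*The term $\delta_4$.* For $j\notin S$ and $J\subseteq S^c$ with $|J|\le d$, D1 and D2 give $\sum_{l\in J}|\tilde X_j^T\tilde X_l|\le K+\rho_jK\le2K$. Therefore, on $G$,

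$$
|\tilde X_j^Tu|\le24K^2\Delta,\qquad\sum_{l\in J}|\tilde X_l^Tu|\le24K^2m\Delta. \tag{S.7}
$$

Let $\mathcal N$ consist of the $m^3$ indices with the largest values of $|\tilde X_j^Tu|$. Outside $\mathcal N$, these values are at most $24K^2\Delta/m^2$. Use primes for the independent copy, and put $N=|\mathcal N\cap\mathcal E(\Pi\xi')|$. If $y,y'\in G$, then Lemma 4 and (S.2) give

$$
|u^Tu'|\le288K^3\Delta^2(N+m^{-1})\le(N+m^{-1})\log m.
$$

For a fixed $J\subseteq S^c$ of size $i\le m^3$, the variable $\|\tilde X_J^T\xi'\|_2^2$ is stochastically bounded by $K$ times a chi-squared variable $Q_i$ with $i$ degrees of freedom. Because $\mathrm Ee^{Q_i/4}=2^{i/2}$, a union bound over the subsets of $\mathcal N$ gives

$$
\mathrm P(N\ge i\mid y)\le m^{3i}\,\mathrm P\left(Q_i\ge\frac{i\eta^2T^2}{4K}\right)\le\left(\sqrt2\,m^3p^{-\eta^2/(8K)}\right)^i.
$$

Because $5\epsilon<\eta^2/(8K)$, we conclude that

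$$
\delta_4\le m^{1/m}-1+\sum_{i\ge1}\left(\sqrt2\,m^5p^{-\eta^2/(8K)}\right)^i\to0.
$$

*The term $\delta_2$.* Put $z^*=u+\Pi\xi^*$. Couple $y^*$ with $\tilde y\sim\mathrm P_{\tilde\theta}$ by writing

$$
y^*/\hat\sigma=X_S\{\hat v/\hat\sigma+e(\xi^*)\}+z^*,\qquad\tilde y=X_S\{\beta_S+e(\xi^*)\}+z^*.
$$

Let $G^*=\{z^*\in\mathcal Z,\ \|e(\xi^*)\|_\infty\le\sqrt KT\}$. Apply Lemma 2 to the set $\{y:\Pi y\notin\mathcal Z\}$. With Lemma 3 and $\delta_4\to0$, this yields $\mathrm P(G\setminus G^*)\to0$.

On $G\cap G^*$, both vectors in braces belong to $\mathcal V$, by (S.6) and Lemma 4(iii). Scale invariance and Lemma 4(i) then give $A(y^*,S)=A(\tilde y,S)$. Thus, $\delta_2\le\mathrm P(G\setminus G^*)\to0$.

*The term $\delta_3$.* On $G\cap G^*$, any $j\in(\hat M\cap\hat M^*)\setminus S$ belongs to $\mathcal E(z^*)$. By (S.2) and (S.7), it satisfies $|\tilde X_j^T\xi^*|\ge\eta T/4$. Because $|\hat M|\le m$ and $\xi^*$ is independent of $y$,

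$$
\delta_3\le\mathrm P(G\setminus G^*)+mp^{-\eta^2/16}\to0.
$$

Theorem 1 completes the proof. ∎

*Proof of Proposition 1.* (a) By the Markov property, the population regression of one covariate on any set of others involves only the nearest member on each side. Let their absolute correlations with that covariate be $t_1,t_2\le|\varrho|$, taken to be zero if absent. The coefficient vector has $\ell_1$ norm

$$
\frac{t_1+t_2}{1+t_1t_2}\le\frac{2|\varrho|}{1+\varrho^2}<1,
$$

and the residual variance is at least $(1-\varrho^2)/(1+\varrho^2)$. Hence, $\|\Sigma_{JJ}^{-1}\|_\infty\le2(1+\varrho^2)/(1-\varrho^2)$ for all $J$. The row sums of $\Sigma$ are also bounded, so $\Sigma$ satisfies D1 and D2.

Bernstein's inequality and a union bound give $d\max_{j,l}|C_{jl}-\Sigma_{jl}|=o_{\rm P}(1)$. A Neumann series for $C_{JJ}^{-1}$ transfers both conditions to $C$, with slightly weaker constants.

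(b) Let $t_1>t_2>\cdots$ be the ordered values of $|X_j^T\xi|$, $j\notin S$. On $G$, the smallest criterion value among penalties with $M_\lambda=S$ is $\mathrm{IC}(t_1)$. For each fixed $l$, we have $q+l\le m$ eventually, so the penalty $t_{l+1}$ is admissible, and

$$
\mathrm{RSS}(t_1)-\mathrm{RSS}(t_{l+1})=\sum_{i=1}^l(q+i)(t_i^2-t_{i+1}^2).
$$

By Rényi's representation and Mills' ratio, any fixed number of the variables $i(t_i^2-t_{i+1}^2)/2$ converge jointly to independent standard exponentials $E_i$; compare Lockhart et al. (2014). In addition, $\mathrm{RSS}(t_1)/n\to1$ in probability. Using $\log(1-t)\le-t$, we obtain, for every $l_0$,

$$
\limsup\mathrm P(\hat M=S)\le\mathrm P\Big\{\sum_{i=1}^l(E_i-1)\le0\text{ for all }l\le l_0\Big\}.
$$

The right side tends to zero as $l_0\to\infty$, because a nondegenerate centered random walk almost surely becomes positive. ∎

### S3. Proof of Theorem 3

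Write $Z=X^Ty=\beta+\zeta$ and $Z^*=X^Ty^*=\hat\beta_\lambda+\zeta^*$, where $\zeta$ and $\zeta^*$ are independent $N(0,I_p)$. The lasso soft-thresholds $Z$, and the EO sorts the $|Z_j|$. Almost surely,

$$
A=\#\{j:\lambda<|Z_j|\le\max_{i\notin S}|Z_i|\},\qquad U=\#\{j:\min_{i\in S}|Z_i|\le|Z_j|\le\lambda\}.
$$

The same formulas hold for $A^*$ and $U^*$, with $(Z^*,\hat M)$ in place of $(Z,S)$. A minimum over the empty set is infinite.

Put $\tau=2\bar\Phi(\lambda)$ and $\nu=(p-q)\tau=p^{1-\ell^2+o(1)}$. Because $k=o_{\rm P}(p)$, w.h.p.

$$
\max_j|\zeta_j|\le T,\qquad\max_{j\notin S}|\zeta_j|\ge T-1,\qquad\max_{j\notin\hat M}|\zeta_j^*|\ge T-1. \tag{S.8}
$$

Let $V=\#\{j\notin S:|\zeta_j|>\lambda\}$ and $V^\circ=\#\{j\notin S:|\zeta^*_j|>\lambda\}$. Both are $\mathrm{Bin}(p-q,\tau)$, and $V^\circ$ is independent of $y$.

We need two bounds for a single coordinate. If $|\beta_j|=\mu$ and $Y_\mu\sim N(\mu,2)$, then

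$$
h(\mu):=\mathrm P(j\in\hat M,\ \lambda<|Z_j^*|\le T-1)\ge\tfrac12\mathrm P(2\lambda<Y_\mu\le\lambda+T-1), \tag{S.9}
$$

$$
\mathrm P(j\in\hat M\cap\hat M^*)\le4\,\mathrm P(Y_\mu>2\lambda). \tag{S.10}
$$

To prove them, take $\beta_j=\mu$. The variables $Z_j+\zeta_j^*$ and $Z_j-\zeta_j^*$ are independent $N(\mu,2)$. If the first exceeds $2\lambda$ and the second is nonnegative, then $Z_j>\lambda$ and $Z_j^*=Z_j+\zeta_j^*-\lambda$. This proves (S.9). By symmetry and $\mu\ge0$, the left side of (S.10) is at most

$$
2\mathrm P(Z_j>\lambda,|Z_j^*|>\lambda)\le4\mathrm P(Z_j>\lambda,Z_j^*>\lambda),
$$

which proves (S.10).

Steps 1–3 prove the positive assertions along an arbitrary sequence of parameters in the stated classes. Step 4 proves the negative assertion.

**Step 1: the lower model.** We show that $\mathrm P(A>\hat a)\le\alpha_B+o(1)$. If $\ell\ge1$, then $A=0$ w.h.p. Suppose that $\ell<1$, and put

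$$
\begin{aligned}
R&=\#\{j\in S:\lambda<|Z_j|\le T\},\\
R^*&=\#\{j\in\hat M:\lambda<|Z_j^*|\le T-1\},\\
D&=\#\{j\notin S:|\zeta_j|>\lambda,\ |\zeta_j^*|>\lambda\}.
\end{aligned}
$$

Under (S.8), we have $A\le V+R$ and $A^*\ge V^\circ-D+R^*$.

Let $\Lambda=\mathrm ER^*+\sqrt\nu$. By (S.9), $h(0)\ge c\lambda^{-1}e^{-\lambda^2}$ for some $c>0$, whereas $\tau^2\le\lambda^{-2}e^{-\lambda^2}$. Thus, $\mathrm ED=o(\Lambda)$ and $\Lambda\ge p^{g-o(1)}$.

We claim that $\mathrm ER=o(\Lambda)$. This is immediate if $\vartheta<g$. Otherwise, $x>x_*>1$, and a coefficient of size $zT$, with $z\ge x$, contributes at most $p^{-(z-1)^2}$ to $\mathrm ER$. The claim follows if $x>1+\sqrt{\vartheta-g}$.

It remains to consider $x>1+(2\ell-1)/(1+\sqrt2)$. Let $f(z)$ be the distance from $z$ to $[2\ell,1+\ell]$. By (S.9),

$$
h(zT)\ge p^{-f(z)^2/2-o(1)},\quad\text{uniformly for }0\le z\le2.
$$

The condition on $x$ gives $(z-1)^2>f(z)^2/2$ for all $z\ge x$, with a uniform gap for $x\le z\le2$. Coefficients in this range therefore contribute $o(\mathrm ER^*)$ to $\mathrm ER$. Those with $z>2$ contribute at most $p^{\vartheta-1}$. This proves the claim.

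By Markov's inequality, $R+D=o_{\rm P}(\Lambda)$. Unconditionally, $R^*$ is a sum of independent indicators, so $R^*=\mathrm ER^*+o_{\rm P}(\Lambda)$. For each fixed $t\in(0,1)$, it follows that, w.h.p.,

$$
A^*-A\ge V^\circ-V+\mathrm ER^*-t\Lambda\ge V^\circ-V-t\sqrt\nu.
$$

The conditional probability of the exceptional event, given $y$, is $o_{\rm P}(1)$. Let $F_V$ be the distribution function of $V$. Its jumps are at most $c_1\nu^{-1/2}$, for a constant $c_1$. Hence,

$$
H(A-1)=\mathrm P(A^*<A\mid y)\le F_V(V-1)+c_1t+o_{\rm P}(1).
$$

For $w\le1$, we have $\mathrm P\{F_V(V-1)\ge w\}\le1-w$. Lemma 1(i) now gives $\mathrm P(A>\hat a)\le\alpha_B+(c_1+1)t+o(1)$. Let $t\downarrow0$.

**Step 2: the upper model in part (ii).** By Lemma 1(ii), it suffices to show that $\mathrm P(U^*<U)\to0$. Because $x>1$, (S.8) gives, w.h.p.,

$$
U\le q+\#\{j\notin S:|\zeta_j|\ge(x-1)T\}=o_{\rm P}(p).
$$

Let $J=\{j:\lambda<|Z_j|\le\lambda+1\}$. If $J\ne\emptyset$, its smallest index $j_0$ belongs to $\hat M$, and $|Z^*_{j_0}|\le1+|\zeta^*_{j_0}|=O_{\rm P}(1)$. For each fixed $L$, there is a $c_L>0$ such that, w.h.p., at least $c_Lp$ indices satisfy $L<|Z_j^*|\le\lambda$. When $|Z^*_{j_0}|\le L$, all of them are counted in $U^*$. Letting $L\to\infty$ gives $\mathrm P(U^*<U,J\ne\emptyset)\to0$.

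It remains to show that $\mathrm P(U>0,J=\emptyset)\to0$. If $\ell<1$, then $|J\setminus S|$ is binomial with a diverging mean, which suffices. If $\ell\ge1$, then $|\beta_j|-\lambda\ge(x-\ell)T\to\infty$ for $j\in S$. By Mills' ratio, there is a sequence $\epsilon_p\to0$ such that $\mathrm P(|Z_j|\le\lambda)\le\epsilon_p\mathrm P(j\in J)$ for all $j\in S$. With $\omega=\sum_{j\in S}\mathrm P(j\in J)$, we obtain

$$
\mathrm P(U>0,J=\emptyset)\le\min(\epsilon_p\omega,e^{-\omega})\to0.
$$

**Step 3: the upper model in part (i).** Fix $\vartheta'\in(\vartheta,g)$, and put

$$
N=\#\{j:|Z_j|<\min_{i\in S}|Z_i|\},\qquad N^*=\#\{j:|Z_j^*|<\min_{i\in\hat M}|Z_i^*|\}.
$$

Then $U=(p-k-N)_+$ and $U^*=(p-k^*-N^*)_+$.

The densities of $|Z_j|$ and $|Z_j^*|$ are bounded by one. Thus, $\min_{i\in S}|Z_i|\ge p^{-\vartheta'}$ w.h.p. Counting null coordinates below this level gives $N\ge p^{1-\vartheta'}/2$ w.h.p.

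With $J$ as in Step 2, the number of $j\in J\setminus S$ with $|Z_j^*|\le p^{-g}$ is binomial. Its mean is at least a constant times $\nu p^{-g}$, which diverges because $g<1-\ell^2$. Hence, $\min_{i\in\hat M}|Z_i^*|\le p^{-g}$ w.h.p., and $N^*=O_{\rm P}(p^{1-g})$.

Finally, (S.10) and $\ell>1/2$ give

$$
k^*-k\le V^\circ-V+q+|(\hat M\cap\hat M^*)\setminus S|=O_{\rm P}(p^{1/2}).
$$

Because $1-\vartheta'>1-g>1/2$, we have $k^*+N^*\le k+N$ w.h.p. Thus, $U^*\ge U$ w.h.p., and Lemma 1(ii) applies.

**Step 4: failure below the boundary.** Suppose first that $\ell\ge1$ and $x<\ell$. Take a single nonzero coefficient $zT$, with $x<z<\ell$. Then $\hat M=\emptyset$ w.h.p. On this event, every $U^*_{[b]}$ is zero, so $\hat u=0$ and the NMCS misses $S$.

Now, suppose that $\ell<1$, $\vartheta>g$, and $x<x_*$. Choose $z\in(\max\{x,1\},x_*)$, and take $\lfloor p^\vartheta\rfloor$ coefficients equal to $zT$. The definition of $x_*$ gives $z<2\ell$ and

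$$
\gamma:=\vartheta-(z-1)^2>\max\{g,\ \vartheta-(2\ell-z)^2/2\}. \tag{S.11}
$$

Under (S.8), $A\ge V+\#\{j\in S:\lambda<|Z_j|\le T-1\}$. The last count is binomial with mean $p^{\gamma+o(1)}$, and $V=\nu+O_{\rm P}(p^g)$. Therefore, for every $c>0$,

$$
A\ge\nu+p^{\gamma-c}\quad\text{w.h.p.} \tag{S.12}
$$

On the other hand, $A^*\le k^*\le V^\circ+Q$, where

$$
Q=|\hat M\cap\hat M^*|+\#\{j\in S\setminus\hat M:|\zeta_j^*|>\lambda\}.
$$

By (S.10),

$$
\mathrm EQ\le4p^{1-2\ell^2}+4p^{\vartheta-(2\ell-z)^2/2}+p^\gamma\tau.
$$

By (S.11), we can choose $c>0$ such that $\mathrm EQ=O(p^{\gamma-4c})$ and $g\le\gamma-4c$. Markov's inequality then gives $\mathrm E(k^*\mid y)\le\nu+p^{\gamma-3c}$ w.h.p. Given $y$, the variable $k^*$ is a sum of independent indicators. On the preceding event, Bernstein's inequality and $\nu\le p^{2g}$ yield

$$
\mathrm P(k^*>\nu+2p^{\gamma-2c}\mid y)\le\exp(-p^{2c}/6).
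$$

A union bound over the $B$ samples and Lemma 1(iii) give $\hat a\le\nu+2p^{\gamma-2c}$ w.h.p. By (S.12), $A>\hat a$ w.h.p., so the coverage tends to zero. ∎
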